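# ON THE BREAKDOWN POINT OF THE MULTIVARIATE RUNS TEST IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Henze and Penrose proved that the Friedman–Rafsky test, based on the minimal spanning tree, distinguishes any two densities on $\mathbb R^d$. We find how much corruption this consistency survives, when an adversary who sees the data may insert and delete points, the sample sizes grow in fixed proportion, and afterwards $d\to\infty$. For Euclidean distance the critical fraction is $(2\Delta+o(1))/d$, uniformly in the densities, where $\Delta$ is the gap between the null and alternative limits of the normalized statistic. For the maximum norm it is $(\Delta+o(1))/d$, and to this order every norm lies between the two.

*AMS subject classifications.* Primary 62H15, 62G35; secondary 60D05.

*Key words and phrases.* Two-sample problem, minimal spanning tree, breakdown point, hubs, relative entropy.

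## 1. Introduction and results.

Take independent random samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from densities $f$ and $g$ on $\mathbb R^d$. Pool the $N=m+n$ points, with labels 1 and 2 recording their origin. For a finite labelled set $W$, let $\mathscr T(W)$ be its minimal spanning tree (MST). We allow any norm, and break ties lexicographically. Call an edge *mixed* if its ends have different labels, and let $R(W)$ count the mixed edges of $\mathscr T(W)$. The *multivariate runs test* of Friedman and Rafsky [9], at level $\alpha\in(0,1)$, rejects the hypothesis $f=g$ when at most a proportion $\alpha$ of the permutations of the labels give a count of $R(W)$ or less.

Throughout, $m,n\to\infty$ with $m/N\to p\in(0,1)$, and $q=1-p$. For the Euclidean norm, Henze and Penrose [11] showed that $R/N$ converges almost surely to
$$A=2pq\int\frac{fg}{pf+qg}.$$
The gap $\Delta=2pq-A$ is positive unless $f=g$ almost everywhere, so the test is universally consistent.

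Their proof uses the fact ([11], Lemma 1, based on [12]) that one new point changes $R$ by at most $K_d$, the maximal degree of a Euclidean MST on points with distinct interpoint distances. Consistency therefore survives arbitrary alteration of a fraction of order $\Delta/K_d$ of the data. This guarantee is exponentially small in $d$, and we know of no better one in the literature. Here we raise it to order $1/d$, and construct a corruption showing that the resulting constant cannot be improved.

An *$\varepsilon$-corruption* is a labelled set obtained from the pooled sample by deleting at most $\varepsilon N$ points and inserting at most $\varepsilon N$ labelled points. These choices may depend on all the data. Put
$$(\kappa_-,\kappa_+)=\begin{cases}(1/2,\,1/2)&\text{for the Euclidean norm},\\ (1,\,1)&\text{for the maximum norm},\\ (1/2,\,1)&\text{for any other norm}.\end{cases}$$
We write *whp* for "with probability tending to one as $N\to\infty$", the dimension, norm and densities being fixed.

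**THEOREM 1.** *For each $\beta>0$ there is $d_0(\beta)$ such that, for $d\ge d_0$, every norm on $\mathbb R^d$, all $f,g,p$ and each $t\in[0,2]$, the following hold whp.*

(a) *Every $(t/d)$-corruption $W$ satisfies $|R(W)/N-A|\le\kappa_+t+\beta$.*

(b) *Some $(t/d)$-corruption $W$, made by insertions alone, satisfies*
$$R(W)/N\ge A+\min\{\kappa_-t,\,(1-A)^4\}-\beta.$$

**THEOREM 2.** *For each $\beta>0$ there is $d_0(\beta)$ such that, for $d\ge d_0$, every norm on $\mathbb R^d$, all $f,g,p,\alpha$ and each $\varepsilon\ge0$, the following hold.*

(a) *If $d\varepsilon\le\Delta/\kappa_+-\beta$, then whp the test rejects for every $\varepsilon$-corruption.*

(b) *If $d\varepsilon\ge\Delta/\kappa_-+\beta$, then whp the test accepts for some $\varepsilon$-corruption made by insertions alone.*

Define the *breakdown point* $\varepsilon^*$ as the supremum of those $\varepsilon$ for which, whp, every $\varepsilon$-corruption is rejected, with $\sup\emptyset=0$. See [10] and [17] for earlier notions of breakdown for tests. By Theorem 2, as $d\to\infty$,
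$$\varepsilon^*=\frac{2\Delta+o(1)}d\quad\text{(Euclidean norm)},\qquad \varepsilon^*=\frac{\Delta+o(1)}d\quad\text{(maximum norm)},$$
uniformly in $f$, $g$ and $p$. To this order, no norm is more robust than the Euclidean norm, and none is less robust than the maximum norm.

The adversary inserts *hubs*, each of which becomes the nearest neighbour of about $\kappa_-d$ points with the opposite label. These points must be picked from a set that depends on the tree and the labels, since otherwise existing mixed edges are destroyed. Part (b) of the next result makes this possible.

**THEOREM 3.** *Let $0<\beta<1/4$ and $u>0$. There is $d_0(\beta,u)$ such that, for $d\ge d_0$ and every norm on $\mathbb R^d$, a sample of $N$ independent uniform points in $[0,N^{1/d})^d$ has the following properties whp.*

(a) *At most $\beta N$ sample points lie in balls of volume $u$ that contain more than $(\kappa_++\beta)d$ sample points.*

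(b) *Every set of at least $\beta N$ sample points has at least $(\kappa_--\beta)d$ of its members in some ball of volume $u$.*

**REMARK 1.** The order of limits matters, and we make no claim about how large $N$ must be for given $d$. Also, the error $\beta$ in Theorem 1(a) cannot be replaced by $\beta t$. To see this, take the Euclidean norm and let $f,g$ be uniform on disjoint cubes. A positive proportion of the $X_i$, depending on $d$, lie in isolated clusters shaped like the neighbours of a vertex of degree $K_d$. A point with label 2 at the centre of such a cluster creates $K_d$ mixed edges. So the bound in [11] is attained when $\varepsilon$ is small enough in terms of $d$.

**REMARK 2.** Naturally occurring hubs in graph-based tests are treated in [2] and [20], and deliberately planted hubs in retrieval systems in [18]. The closest precedent for Theorem 3 is the work of Bukh, Gao, Liu, Pikhurko and Sun [6]. Building on Dumer [8], they find the same constants $1/2$ and $1$, with the same extremal bodies, for the density needed to cover space by random translates of a convex body. The perturbation of centres in our proof of (a) is adapted from that line of work. Crowded balls in random point sets also arise in list decoding [19]. The additional difficulty in (b) is that it must hold for all large subsets at once.

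## 2. Points in small balls.

Scale the norm so that its closed unit ball $B$ has volume 1. Then $B_u(z)=z+u^{1/d}B$ has volume $u$. We use $|\cdot|$ for both volume and cardinality. The phrase "for large $d$" refers to a threshold that may depend on auxiliary constants, but never on the norm or on the parameter $\eta$ below.

Let $\mathscr U=\{U_1,\dots,U_N\}$ be a sample from the uniform law $\lambda$ on $Q=[0,N^{1/d})^d$. Give the points independent labels, equal to 1 with probability $\eta\in[0,1]$. Let $\mathscr P$ be a Poisson process of unit intensity together with the origin, labelled in the same way.

We use a standard law of large numbers. Suppose $\xi(x,W)$ is measurable and translation invariant, depends only on the points of $W$ within a fixed distance of $x$, and is bounded by a constant times their number. Then
$$N^{-1}\sum_i\xi(U_i,\mathscr U)\to E\xi(0,\mathscr P)\quad\text{in probability}.\tag{1}$$
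This follows from Poisson approximation near one and near two sample points, with Chebyshev's inequality; see [15] for more general results.

Set $\omega(y)=|B\cap(B+y)|$ and $\gamma_j=\int\omega^j$, so that $\gamma_1=1$.

**LEMMA 1.** *For every norm and $j\ge1$,*
$$\gamma_j\le2d\,\big(2/(j+1)\big)^{\kappa_-(d-1)}.$$

**PROOF.** For the maximum norm, $\omega(y)=\prod_i(1-|y_i|)^+$, so $\gamma_j=(2/(j+1))^d$. In general,
$$\gamma_j=\int\prod_{i=1}^j\mathbf 1_B(x_i)\mathbf 1_B(x_i-y)\,dx_1\cdots dx_j\,dy.$$
The Brascamp–Lieb–Luttinger inequality [5] says that an integral of a product of nonnegative functions of linear combinations of the vector variables does not decrease under symmetric decreasing rearrangement of the functions. We may thus take $B$ to be Euclidean. Two Euclidean balls of radius 1 with centres $s$ apart intersect inside a ball of radius $(1-s^2/4)^{1/2}$. Therefore
$$\gamma_j\le\int_0^2d\,s^{d-1}(1-s^2/4)^{jd/2}\,ds\le2d\max_{0\le s\le2}\big[s^2(1-s^2/4)^j\big]^{(d-1)/2}.$$
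The bracket is at most $4j^j/(j+1)^{j+1}\le2/(j+1)$. □

Fix $\beta$ and $u$ as in Theorem 3. Call a tuple of points *sparse* if every ball of volume $u$ contains fewer than $(\kappa_--\beta)d$ of its entries. We first bound the probability of sparseness with a small exponential rate, under a wide class of sampling laws.

**LEMMA 2.** *For $\Lambda\ge1$ there is $c=c(\Lambda,\beta)>0$ with the following property. Given $\theta>0$, for large $d$ and then all large $N$,*
$$\nu^{\otimes\ell}(\text{sparse})\le e^{-c\ell}$$
*for every $\ell\ge\theta N$ and every probability measure $\nu\ll\lambda$ with $\nu(d\nu/d\lambda\le\Lambda)\ge1/2$.*

**PROOF.** Let $F=\{d\nu/d\lambda\le\Lambda\}$ and $b(z)=\nu(F\cap B_u(z))$. Then $\int b\ge u/2$ and $b\le\Lambda u/N$. For large $N$, the function $b$ vanishes outside a set of volume $2N$. It follows that $Z=\{b\ge u/(8N)\}$ has volume at least $N/(4\Lambda)$.

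For $z\in Z$, the function $h_z=\mathbf 1_{F\cap B_u(z)}/b(z)$ is a probability density with respect to $\nu$, and
$$\chi(z,z'):=\int h_zh_{z'}\,d\nu\le\frac{64\Lambda N}u\,\omega\big(u^{-1/d}(z-z')\big).$$
For independent uniform points $z,z'$ of $Z$, this gives
$$E\chi^{j+1}\le256\Lambda^2(64\Lambda N/u)^j\gamma_{j+1},\qquad j\ge0.\tag{2}$$

Let $\zeta_1,\dots,\zeta_\ell$ be independent with law $\nu$, and put $k=\lfloor(\kappa_--\beta/2)d\rfloor$. For each $k$-subset $I$ of $\{1,\dots,\ell\}$ define
$$w_I=|Z|^{-1}\int_Z\prod_{i\in I}h_z(\zeta_i)\,dz.$$
Then $Ew_I=1$ and $Ew_Iw_{I'}=E\chi^{|I\cap I'|}$. Let $\bar w$ be the average of all the $w_I$, and let $\bar w_i$ be the average over $I\ni i$.

Two independent uniform $k$-subsets containing $i$ share exactly $j$ further elements with probability at most $\binom kj(k/\ell)^j$. Hence, by (2), with $C=64\Lambda/(\theta u)$,
$$E\bar w_i^2\le256\Lambda^2\sum_{j=0}^{k-1}\binom kj(Ck)^j\gamma_{j+1}.$$
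The term $j=0$ equals 1. By Lemma 1, each term with $1\le j\le d/\log^2d$ is at most $e^{O(d/\log d)}(2/3)^{(d-1)/2}$. Each remaining term is at most
$$(2Ck)^k\,2d\,\Big(\frac{2\log^2d}d\Big)^{\kappa_-(d-1)}=\exp\Big\{-\frac\beta2d\log d+O(d\log\log d)\Big\}.$$
Thus $E\bar w_i^2\le512\Lambda^2$ for large $d$.

Let $D$ be a smallest set of indices whose removal leaves $(\zeta_i)$ sparse. If $w_I>0$, the points indexed by $I$ lie in one ball of volume $u$. In that case $|I\cap D|\ge\beta d/2-1\ge\beta k/3$ for large $d$. Summing over $I$ with weights $w_I$ and dividing by $\binom{\ell-1}{k-1}$, we get
$$\sum_{i\in D}\bar w_i\ge\beta\ell\bar w/3.$$
Taking expectations and applying the Cauchy–Schwarz inequality yields
$$\beta\ell/3\le\big(E|D|\cdot512\Lambda^2\ell\big)^{1/2}.$$
So $E|D|\ge c'\ell$, where $c'=\beta^2/(4608\Lambda^2)$.

Changing one $\zeta_i$ changes $|D|$ by at most 1. The bounded differences inequality [13] therefore gives $P(|D|=0)\le\exp\{-2(E|D|)^2/\ell\}$. Take $c=2c'^2$. □

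It is essential that $c$ does not depend on $\theta$. This lets us amplify the rate until a union bound over subsets is possible. The amplification was suggested by the container method [7]. We carry it out by conditioning an exchangeable sequence until it is nearly independent, a device familiar from [1] and [16].

**PROOF OF THEOREM 3(b).** Put $N'=\lceil\beta N\rceil$. The sample has $2^N$ subsets, so it suffices to show $\lambda^{\otimes N'}(\text{sparse})\le e^{-N}$ for large $N$.

Set $\Lambda=\exp(12/\beta+2)$ and take $c$ from Lemma 2. Choose an integer $L>6/(\beta c)$, and put $\ell=\lfloor N'/(2L)\rfloor$. Let $d$, and then $N$, be large enough for Lemma 2 to apply to $\ell$ with $\theta=\beta/(3L)$.

Suppose the desired bound fails. Let $(\zeta_1,\dots,\zeta_{N'})$ have the law $\lambda^{\otimes N'}$ conditioned on sparseness. Write $H(\cdot\,|\,\cdot)$ for relative entropy. Let $\nu_j$ be the conditional law of $\zeta_{j+1}$ given $\zeta_1,\dots,\zeta_j$, and put $e_j=EH(\nu_j|\lambda)$. The chain rule gives
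$$\sum_{j<N'}e_j=-\log\lambda^{\otimes N'}(\text{sparse})<N\le N'/\beta.$$
By exchangeability and convexity, $0\le e_0\le e_1\le\cdots$. Hence $e_j\le2/\beta$ for $j\le N'/2$. Some $j\in\{0,\ell,\dots,(L-1)\ell\}$ therefore has $e_{j+\ell}-e_j\le2/(\beta L)$.

For this $j$, let $\mu$ be the conditional law of $(\zeta_{j+1},\dots,\zeta_{j+\ell})$ given $\zeta_1,\dots,\zeta_j$. All its marginals equal $\nu=\nu_j$, so
$$EH(\mu|\nu^{\otimes\ell})=EH(\mu|\lambda^{\otimes\ell})-\ell e_j=\sum_{i=j}^{j+\ell-1}(e_i-e_j)\le\frac{2\ell}{\beta L}.$$
By Markov's inequality, with probability at least $1/3$ we have both
$$H(\nu|\lambda)\le6/\beta\qquad\text{and}\qquad H(\mu|\nu^{\otimes\ell})\le6\ell/(\beta L)<c\ell.\tag{3}$$

Since $x\log x\ge-1$, the first inequality implies
$$\nu(d\nu/d\lambda>\Lambda)\le(6/\beta+1)/\log\Lambda=1/2.$$
Also $\mu$ is almost surely carried by sparse tuples. So Lemma 2 gives
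$$H(\mu|\nu^{\otimes\ell})\ge-\log\nu^{\otimes\ell}(\text{sparse})\ge c\ell,$$
contradicting (3). □

**PROOF OF THEOREM 3(a).** Put $k=\lfloor(\kappa_++\beta)d\rfloor$ and $r=u^{1/d}$. Let $\mathscr E$ be the event that some ball $B_u(z)$ contains the origin and $k$ other points of $\mathscr P$. By (1), it suffices to prove $P(\mathscr E)<\beta$ for large $d$.

Let $\Upsilon(v,j)$ be the volume of the set of $y\in B_v(0)$ for which $B_v(y)$ contains at least $j$ points of $\mathscr P\setminus\{0\}$. Then
$$E\Upsilon(v,j)\le v^{j+1}/j!.\tag{4}$$
For any norm, $\|y-z\|\le r/d$ implies $B_u(z)\subset B_{eu}(y)$. Thus $\Upsilon(eu,k)\ge ud^{-d}$ on $\mathscr E$, and $P(\mathscr E)\le e\,d^d(eu)^k/k!$. This tends to zero when $\kappa_+=1$.

For the Euclidean norm, suppose $\mathscr E$ occurs, and choose $y$ uniformly subject to $\|y-z\|\le r/\sqrt d$. For fixed $x\in B_u(z)$ we have $E\langle x-z,y-z\rangle^2\le r^4/d^2$, in the inner product of the norm. Let $s\ge2$. With probability at least $1-s^{-2}$,
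$$\|x-y\|^2\le r^2\big(1+(1+2s)/d\big),$$
and then $x\in B_v(y)$, where $v=ue^{s+1/2}$.

By Markov's inequality, with probability at least $1/2$ the ball $B_v(y)$ contains the origin and at least $j=\lceil(1-4s^{-2})k\rceil$ of the $k$ points. So $\Upsilon(v,j)\ge ud^{-d/2}/2$ on $\mathscr E$. Fix $s$ so that $j\ge(1+\beta)d/2$ for large $d$. Then (4) gives $P(\mathscr E)\le2d^{d/2}v^{j+1}/(u\,j!)\to0$. □

## 3. The uniform case.

Order pairs of points by length, with ties broken as above. We use two standard facts.

- *Cycle property.* A pair is an edge of $\mathscr T(W)$ if and only if its ends are not joined by a path of earlier pairs.
- *Cut property.* The earliest pair leaving a nonempty proper subset of $W$ is an edge of $\mathscr T(W)$.

**LEMMA 3.** *Fix a norm on $\mathbb R^d$, and let $W$ be any finite labelled set.*

(a) *If $W_1,\dots,W_j$ are disjoint subsets of $W$, then $|R(W)-\sum_iR(W_i)|$ is at most the number of edges of $\mathscr T(W)$ that do not lie within one $W_i$.*

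(b) *The degrees in $\mathscr T(W)$ are at most a constant $\Gamma$. For $\delta>0$, the number of edges of length at least $\delta$ with an end in a given bounded set is also bounded independently of $W$.*

*In particular, inserting or deleting one point changes $R$ by at most $\Gamma$.*

**PROOF.** By the cycle property, the edges of $\mathscr T(W)$ within $W_i$ belong to $\mathscr T(W_i)$. Moreover, $\bigcup_i\mathscr T(W_i)$ has no more edges than $\mathscr T(W)$. This gives (a).

For (b), consider distinct edges $xz$ and $x'z'$, the first being the later, with lengths $s\ge s'\ge\delta$. Suppose that $\|x-x'\|\le\delta/3$, and that the unit vectors $(z-x)/s$ and $(z'-x')/s'$ are within distance $1/3$. Then
$$\|z-z'\|\le\delta/3+(s-s')+s'/3<s.$$
The walk $x,x',z',z$ now contradicts the cycle property. Both bounds follow by compactness. For the degree bound, take $x=x'$ and $\delta=s'$. □

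Give the pair $xy$ the *weight* $\|x-y\|^d$. In $\mathscr U$ and in $\mathscr P$ the weights are almost surely distinct. Fix constants $V,M\ge1$, with $M$ an integer, and let $G$ be the graph of pairs of weight at most $V$.

Suppose the ends of a pair $e$ lie in different components of the graph of lighter pairs. For a finite set this means that $e$ is an MST edge. Call these two components the *sides* of $e$. Note that $e$ is the lightest pair leaving either side. A side $C$ is *small* if $e$ has weight at most $V$, $|C|\le M$, and the other side has at least $|C|$ points.

Let $J(x)$ be the number of pairs having a small side that contains $x$. These sides are strictly nested, so $J(x)\le M$. The pairs counted by $J(x)$ form a forest, and they are determined by the part of $G$ within $2M$ steps of $x$.

The quantity $J$ is a truncated form of the cost per element of the weighted union algorithm, studied for random graphs in [3]. We need only a rough bound, for which we use the branching approximation employed in [14].

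**LEMMA 4.** *For fixed $V,M$ and large $d$, we have $EJ(0)\le4$ in $\mathscr P$.*

**PROOF.** Start a branching random walk at 0, in which a particle at $y$ has children forming a unit-intensity Poisson process on $B_V(y)$. Process the particles in breadth-first order, discarding any child that falls in the ball of a previously processed particle. This generates the component of 0 in $G$.

Up to generation $2M$, the weighted family tree agrees with that component unless two particles, other than parent and child, form a pair of weight at most $V$. Given the family tree, the displacement between two such particles is $V^{1/d}$ times a sum of at least two independent uniform vectors in $B$. The sum of two has density $\omega$. So the probability for one pair is at most
$$\sup_y\int_{B+y}\omega\le\gamma_2^{1/2}.$$
By Lemma 1 this tends to zero uniformly in the norm. The number of particles involved has a law independent of $d$, with finite second moment. Since $J\le M$, it suffices to bound its mean on the family tree by $3.95$.

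In that tree, the weights of the edges from a vertex to its children form a unit-rate Poisson process on $(0,V]$. The component of the root below level $w$ is a Poisson$(w)$ Galton–Watson tree, which has $s$ vertices with probability
$$\pi_s(w)=e^{-ws}(ws)^{s-1}/s!.$$
By the Mecke formula, edges with a side of size $s$ containing the root, and another side of size $t$, have intensity $s\pi_s(w)\pi_t(w)\,dw$. Integrating and applying Stirling's bounds gives
$$\begin{aligned}\int_0^\infty s\pi_s\pi_t\,dw&=\binom{s+t}s\frac{s^st^t}{(s+t)^{s+t}}\,\frac1{t(s+t-1)}\\&\le\Big(\frac{s+t}{2\pi st}\Big)^{1/2}\frac1{t(s+t-1)}\le\frac1{t^2\sqrt{\pi s}}.\end{aligned}$$
The last step uses $\sqrt{s+t}/(s+t-1)\le\sqrt{2/t}$.

At most one edge joins a finite side containing the root to an infinite side. The mean of $J$ is therefore at most
$$1+\sum_{t\ge1}\sum_{s\le t}\frac1{t^2\sqrt{\pi s}}\le1+\frac2{\sqrt\pi}\sum_{t\ge1}t^{-3/2}<3.95.\qquad\square$$

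**PROPOSITION 1.** *Let $0<\beta<1/4$ and $a=2\eta(1-\eta)$. For large $d$, every norm, every $\eta\in[0,1]$ and each $\rho\in[0,(1-a)^4]$, the following hold whp.*

(a) *For all $s,s'$, every $W$ obtained from $\mathscr U$ by $s'$ deletions and $s$ insertions satisfies*
$$|R(W)-aN|\le(\kappa_++2\beta)ds+\beta ds'+6\beta N.$$

(b) *One can insert at most $\rho N/(\kappa_-d)$ labelled points of $Q$ to obtain $W$ with $R(W)\ge(a+\rho-12\beta)N$.*

**PROOF.** Given the positions, $R(\mathscr U)$ has mean $a(N-1)$ and variance at most $2\Gamma N$. Hence $|R(\mathscr U)-aN|\le\beta N$ whp.

Choose $V\ge1/\beta$ so large that a Poisson$(V)$ variable $\Pi$ satisfies $E(\Pi-2V)^+<\beta$. The graph $G$ on $\mathscr U$ has at most $\sum_x(1+\deg_Gx)^{-1}$ components, and $E(1+\Pi)^{-1}<1/V$. By (1), whp,
$$G\text{ has at most }\beta N\text{ components},\qquad\sum_x(\deg_Gx-2V)^+\le\beta N.\tag{5}$$
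In any nonempty finite set, the number of MST edges heavier than $V$ is one less than the number of components formed by the pairs of weight at most $V$.

*Part* (a). Let $D$ be the deleted set, and put $W_0=\mathscr U\setminus D$. By (5),
$$b:=\sum_{x\in D}\deg_Gx\le2Vs'+\beta N.$$
At most $b+\beta N$ edges of $\mathscr T(\mathscr U)$ meet $D$. By Lemma 3(a), $|R(\mathscr U)-R(W_0)|\le b+\beta N$.

The restriction of $G$ to $W_0$ has at most $\beta N+b$ components. So $\mathscr T(W)$ has at most $\beta N+b+s$ edges heavier than $V$. Its other edges at inserted points form a forest, whose vertices are inserted points $z$ or sample points in the balls $B_V(z)$. By Theorem 3(a) with $u=V$, this forest has at most $s+(\kappa_++\beta)ds+\beta N$ vertices. A second use of Lemma 3(a) now gives
$$|R(W)-R(\mathscr U)|\le(\kappa_++\beta)ds+2s+4Vs'+5\beta N.$$
This proves (a) once $d\ge4V/\beta$.

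*Part* (b). If $\rho\le2\beta$, insert nothing. Otherwise put $M=\lceil1/\beta\rceil$ and $k=\lceil(\kappa_--\beta)d\rceil$. Call $x\in\mathscr U$ *free* if

- none of the edges counted by $J(x)$ is mixed, and
- $B_\beta(x)$ lies in $Q$ and contains no other sample point.

A given tree with $j$ edges has no mixed edge with probability
$$\eta^{j+1}+(1-\eta)^{j+1}\ge\big(\eta^2+(1-\eta)^2\big)^j=(1-a)^j,$$
by Jensen's inequality. In $\mathscr P$, the first condition therefore holds at the origin with probability at least $E(1-a)^{J(0)}$. By Lemma 4 and convexity, this is at least $(1-a)^4$. It follows from (1) that whp there are at least $((1-a)^4-2\beta)N$ free points. Choose $\lfloor(\rho-2\beta)N\rfloor$ of them, and let $I_1$ and $I_2$ index the chosen points with labels 1 and 2.

We next define a set of hubs $\mathscr H(I)$ for every $I\subset\{1,\dots,N\}$. Fix an enumeration of $\mathbb Q^d$. Find the first $z$ for which $B_\beta(z)$ contains at least $k$ ungrouped points $U_i$ with $i\in I$. Group the $k$ of these with the smallest indices, put $z$ in $\mathscr H(I)$, and repeat while possible. Then $|\mathscr H(I)|\le|I|/k$, and $\mathscr H(I)$ depends only on $(U_i)_{i\in I}$.

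Every ball of volume $\beta/2$ lies in a ball of volume $\beta$ with rational centre. So Theorem 3(b) shows that whp, simultaneously for all $I$, fewer than $\beta N$ of the points indexed by $I$ remain ungrouped.

Call $U_j$ a *stray* for $I$ if $j\notin I$ and $U_j\in B_V(z)$ for some $z\in\mathscr H(I)$. For fixed $I$, given $(U_i)_{i\in I}$, the other points are strays independently, each with probability at most $V/k$. For large $d$, the probability that some $I$ has at least $\beta N/M$ strays is therefore at most
$$4^N(V/k)^{\beta N/M}\to0.$$
Thus whp $I_1$ and $I_2$ have at most $2\beta N/M$ strays between them.

Form $W$ by inserting $\mathscr H(I_1)$ with label 2 and $\mathscr H(I_2)$ with label 1. A hub in both sets may take either label. The hubs lie in $Q$ and are almost surely not sample points. Their number is at most
$$\frac{(\rho-2\beta)N}{(\kappa_--\beta)d}\le\frac{\rho N}{\kappa_-d},$$
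because $\rho\le1\le2\kappa_-$. We count two kinds of mixed edges of $\mathscr T(W)$.

First, let $x$ be a grouped point indexed by $I_1$ which is not a stray for $I_2$. Its nearest neighbour in $W$ lies in $B_\beta(x)$. That neighbour is neither a sample point nor a member of $\mathscr H(I_2)$, so it is a hub with label 2. By the cut property, it is joined to $x$ by a mixed edge. The same holds with the labels exchanged. Allowing for ungrouped points and strays, we obtain at least $(\rho-6\beta)N-1$ distinct mixed edges at hubs.

Second, let $e$ be a mixed edge of $\mathscr T(\mathscr U)$ with a small side $C$. No point of $C$ is free, so none was chosen. If $C$ also contains no stray, then every pair joining $C$ to a hub has weight greater than $V$. In that case $e$ is still the lightest pair leaving $C$, and it belongs to $\mathscr T(W)$. Since $J\le M$, strays affect at most $2\beta N$ of these edges.

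It remains to count edges with no small side. By (5), at most $\beta N$ edges are heavier than $V$. Any other such edge has two sides with more than $M$ points each. Call a component of this size *large*. As edges are added in order of weight, a large component is formed from two that are not large at most $N/M$ times, because the sets so formed are disjoint. Each edge with two large sides reduces the number of large components by one. So there are at most $N/M\le\beta N$ such edges.

In total, $R(W)\ge R(\mathscr U)-4\beta N+(\rho-6\beta)N-1$, which proves (b). □

## 4. Proofs of Theorems 1 and 2.

**PROOF OF THEOREM 1.** It suffices to prove the result for $\beta<1/4$, with the error $\beta$ replaced by an absolute constant times $\beta$. Fix $d\ge2/\beta$ large enough for Proposition 1, and fix the norm. All later approximations are made for this $d$, which is why $d_0$ will not depend on $f$, $g$ or $p$.

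We first pass to step densities. Given $\tau>0$, choose densities $\tilde f,\tilde g$ within $L^1$ distance $\tau$ of $f,g$, constant on each of finitely many disjoint half-open cubes $Q_i$ with sides parallel to the axes, and zero elsewhere. Draw $N$ independent labelled points. Each has label 1 and density $\tilde f$ with probability $p$, and label 2 and density $\tilde g$ otherwise.

By maximal coupling, we can arrange that whp this sample and the original one have all but $\tau N$ of their labelled points in common. Any corruption of one can be applied to the other, omitting deletions of absent points and insertions at occupied locations. By Lemma 3, the two resulting values of $R$ differ by at most $3\Gamma\tau N$.

Furthermore, $A=\int\psi(pf,qg)$, where $\psi(x,y)=2xy/(x+y)$ has partial derivatives in $[0,2]$. So $A$ changes by at most $2\tau$. Taking $\tau=\beta/\Gamma$, we may work with the new sample, and we drop the tildes.

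Discard cubes of probability zero. Let $p_i$ be the probability of $Q_i$ and $N_i$ its number of sample points. Let $\eta_i$ be the value of $pf/(pf+qg)$ on $Q_i$, and put $a_i=2\eta_i(1-\eta_i)$. Then $N_i/N\to p_i$ in probability and $A=\sum_ip_ia_i$. Given $N_i$, the points in $Q_i$ form a translated and rescaled copy of the model in Proposition 1.

Let $W$ be any $(t/d)$-corruption, and consider the edges of $\mathscr T(W)$ that do not lie within one cube. At most $2N/d\le\beta N$ of them join two inserted points. Each of the others joins a sample point $x$ in some $Q_i$ to a point outside $Q_i$.

For small fixed $\delta>0$, whp at most $\beta N/(2\Gamma)$ sample points lie within distance $\delta$ of the complement of their cube. These account for at most $\beta N/2$ edges. The remaining edges have length at least $\delta$, so their number is bounded by Lemma 3(b). By Lemma 3(a), whp and simultaneously for all such $W$,
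$$\Big|R(W)-\sum_iR(W\cap Q_i)\Big|\le2\beta N.\tag{6}$$
Summing Proposition 1(a) over the cubes and using (6) proves (a).

For (b), let $\rho=\min\{\kappa_-t,(1-A)^4\}$. Convexity gives $\rho\le\sum_ip_i(1-a_i)^4$. We can therefore choose $\rho_i\in[0,(1-a_i)^4]$ with $\sum_ip_i\rho_i=(\rho-\beta)^+$. Apply Proposition 1(b) in each cube with parameter $\rho_i$. Whp the number of insertions is at most
$$\sum_i\frac{\rho_iN_i}{\kappa_-d}\le\frac{tN}d.$$
By (6), the resulting set satisfies $R(W)/N\ge A+\rho-16\beta$ whp. □

**PROOF OF THEOREM 2.** We may assume $\beta\le1/40$. Take $d\ge32/\beta$ large enough for Theorem 1 with error $\beta/4$.

Let $W$ be any $(2/d)$-corruption, with sample sizes $m'$ and $n'$. Under a random permutation of its labels, $R$ has mean $\psi(m',n')$, and
$$|\psi(m',n')-\psi(m,n)|\le4N/d\le\beta N/8.$$
The permutation variance is at most a constant times the sum of $|W|$ and the number of pairs of adjacent edges; see [9], or formula (2) of [11]. By Lemma 3 it is $O(N)$, uniformly in $W$. Since $\psi(m,n)/N\to2pq$, Chebyshev's inequality shows that, for large $N$, the test
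$$\text{rejects if }R(W)/N\le2pq-\beta/4,\qquad\text{accepts if }R(W)/N\ge2pq+\beta/4.\tag{7}$$

For (a), take $t=d\varepsilon$, which is at most 1. By Theorem 1(a), whp every $\varepsilon$-corruption satisfies
$$R(W)/N\le A+\Delta-\kappa_+\beta+\beta/4\le2pq-\beta/4,$$
and (7) applies.

For (b), take $t=\Delta/\kappa_-+\beta$, which is at most 2. For every real $x$,
$$x^4-x+\tfrac12\ge\tfrac12-\tfrac34\,4^{-1/3}>\tfrac1{40}.$$
With $x=1-A$, this gives
$$\kappa_-t=\Delta+\kappa_-\beta\le\tfrac12-A+\tfrac1{40}<(1-A)^4.$$
So by Theorem 1(b), whp at most $tN/d\le\varepsilon N$ insertions suffice to make
$$R(W)/N\ge A+\Delta+\kappa_-\beta-\beta/4\ge2pq+\beta/4.$$
By (7), the test then accepts. □
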